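\documentclass[11pt,leqno]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Dom}{\mathcal{D}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]

\title{A short proof of stability for one-dimensional elastic transmission
systems with a local Kelvin--Voigt damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a clamped beam with Kelvin--Voigt damping on one subinterval. On
that subinterval the stiffness and the viscosity are measurable and lie between
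two positive constants. Outside it the stiffness is a positive step function.
We give a short proof of two theorems of Hassine: the transversal motion is
exponentially stable, and the energy norm of the longitudinal motion is
$O(t^{-2})$ for data in the domain of the generator. The proof rests on a
rescaled Sobolev inequality and on the positivity of the leading eigenvectors of
a $4\times4$ matrix, and it uses no multiplier identity. It allows finitely many
transmission points and needs no sign condition on the jumps of the stiffness.
It also shows that the rate $t^{-2}$ is optimal for all such coefficients,
provided the damping does not cover the whole beam.
\end{abstract}

\section{Introduction}

In a Kelvin--Voigt material the stress is the sum of an elastic part,
proportional to the strain, and a viscous part, proportional to the strain rate.
A patch of such a material damps the vibrations of the structure that carries
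it. It also makes the coefficients discontinuous, as does any junction between
two elastic materials, and waves are reflected at these discontinuities.

For a clamped beam of length $L$ with a patch on $(\alpha,\beta)$, where
$0\le\alpha<\beta\le L$, the longitudinal and transversal displacements satisfy
\begin{equation}\label{long}
\left\{\begin{array}{ll}
\ddot u-(p\,u'+D_a\dot u')'=0&\text{in }(0,L)\times(0,+\infty),\\
u=0&\text{at }x=0\text{ and }x=L,\\
u=u^0,\quad \dot u=u^1&\text{at }t=0,
\end{array}\right.
\end{equation}
and
\begin{equation}\label{trans}
\left\{\begin{array}{ll}
\ddot w+(q\,w''+D_b\dot w'')''=0&\text{in }(0,L)\times(0,+\infty),\\
w=w'=0&\text{at }x=0\text{ and }x=L,\\
w=w^0,\quad \dot w=w^1&\text{at }t=0.
\end{array}\right.
\end{equation}
Throughout, $D_a=a\chi_{(\alpha,\beta)}$, $D_b=b\chi_{(\alpha,\beta)}$, and
$p,q,a,b$ are bounded measurable functions with $p,q,a,b\ge c_0>0$. In the
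theorems, $p$ and $q$ are \emph{step functions outside $(\alpha,\beta)$}. This
means that $(0,\alpha)$ and $(\beta,L)$ split into finitely many intervals on
which they are constant. The equations hold in the sense of distributions on the
whole beam, so they contain the transmission conditions. For classical solutions
these are the continuity of $u$ and of the stress $pu'+D_a\dot u'$, and the
continuity of $w$, of the moment $qw''+D_b\dot w''$ and of their first
derivatives. The energies
\[
E_1=\frac12\int_0^L\big(|\dot u|^2+p|u'|^2\big)\,\ud x,\qquad
E_2=\frac12\int_0^L\big(|\dot w|^2+q|w''|^2\big)\,\ud x
\]
then obey
\begin{equation}\label{energy}
\dot E_1=-\int_\alpha^\beta a|\dot u'|^2\,\ud x,\qquad
\dot E_2=-\int_\alpha^\beta b|\dot w''|^2\,\ud x .
\end{equation}

For a beam with no junction in its elastic part, K.~Liu and Z.~Liu~\cite{LL}
proved that the transversal motion is exponentially stable and that the
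longitudinal motion is not. Z.~Liu and Rao~\cite{LR} obtained polynomial decay
for the latter. Hassine~\cite{H} added a transmission point $l\in[\beta,L)$,
with $p$ and $q$ constant on each of $(0,\alpha)$, $(\beta,l)$ and
$(l,L)$.\footnote{For $l>\beta$ our transmission conditions are those displayed
in~\cite{H}. For $l=\beta$ we read the stress and the moment on the left of $l$
as including their viscous parts. This is required by~\eqref{energy}, on
which~\cite{H} also relies.} Under continuity assumptions on the patch, he
proved exponential stability of~\eqref{trans} when $q(l^+)\ge q(l^-)$, and the
rate $t^{-2}$ for~\eqref{long}. He showed that this rate is optimal for a
particular choice of lengths and coefficients. Our aim is to prove these results
simply.

Optimality of the rate $t^{-2}$ is also studied in~\cite{AMSV,GNW}. Gevrey
regularity of beams with a Kelvin--Voigt part is proved in~\cite{GML}, and with
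any order greater than $4$ by Mu\~noz Rivera, Naso and Silva Sozzo~\cite{MNS},
whose beam has point dampers but the same stiffness throughout its elastic part.
Monotonicity conditions at the junctions appear as well for serially connected
beams~\cite{CDKP,Au}.

The arguments for the transversal motion in~\cite{LL,H,MNS} have three stages:
interpolation estimates on the patch, multiplier identities on the elastic
intervals, and an explicit integration of the fourth order equation to control
the moment. In~\cite{H} the explicit formulas must be carried across $l$, which
takes up most of the proof. Here the first stage is a single application of
Sobolev's inequality (Lemma~\ref{patch}). The other two are replaced by one
observation (Lemma~\ref{cone}). At the edge of the patch and at every junction,
the Cauchy data are, up to a small error, a multiple of a vector with
nonnegative entries. They are also almost annihilated by a linear form with
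positive coefficients. Hence they are small. This treats all interfaces alike,
and the condition $q(l^+)\ge q(l^-)$ does not arise. For the longitudinal
motion, Lemma~\ref{patch} gives both the decay rate and its optimality.

Several ingredients are borrowed. The auxiliary function $y$ in
Lemma~\ref{patch} is a local version of the one in~\cite{LL,H}. For a patch with
constant coefficients, beam trace bounds with the same exponents are
in~\cite[Lemma~3.5]{MNS}, and intervals that shrink with the frequency are used
in~\cite{H2}. That the growing mode forces a relation between traces is the idea
behind the explicit integration in~\cite{LL} and the exponential multipliers of,
for instance,~\cite{AMRV}. Positivity of Cauchy data is a classical tool in the
oscillation theory of fourth order equations~\cite{LN}. Our contribution is to
combine these last two facts in an induction over the interfaces, which bounds
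the solution pointwise and so makes the multipliers unnecessary.

We use two standard criteria. Let $\A$ generate a contraction semigroup on a
Hilbert space, with $i\R\subset\rho(\A)$. By the theorem of Gearhart, Pr\"uss and
Huang~\cite{G,Pr,Hu}, the semigroup is exponentially stable if
$\sup_{\lambda\in\R}\|(i\lambda-\A)^{-1}\|<+\infty$. By the theorem of Borichev
and Tomilov~\cite[Theorem~2.4]{BT}, if $\gamma>0$ and
$\|(i\lambda-\A)^{-1}\|=O(|\lambda|^\gamma)$ as $|\lambda|\to+\infty$, then
$\|\e^{t\A}\A^{-1}\|=O(t^{-1/\gamma})$ as $t\to+\infty$.

Section~\ref{secT} treats the transversal motion. Section~\ref{secL} treats the
longitudinal motion, first the decay and then its optimality. We write
$X\lesssim Y$ or $X=O(Y)$ when $|X|\le CY$, with $C$ depending only on
$L,\alpha,\beta$ and the coefficients.

\section{Transversal motion}\label{secT}

We choose a notation that serves both motions. Put $(m,k,D)=(2,q,D_b)$
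for~\eqref{trans} and $(m,k,D)=(1,p,D_a)$ for~\eqref{long}, and call the
displacement $u$ in both cases. Let $\Hs_m=H_0^m(0,L)\times L^2(0,L)$ be the
complex Hilbert space with norm
\[
\|(u,v)\|^2=\int_0^L\big(k|u^{(m)}|^2+|v|^2\big)\,\ud x .
\]
With $S=k\,u^{(m)}+D\,v^{(m)}$, define
\[
\Dom(\A_m)=\big\{(u,v)\in H^m_0(0,L)^2:\ S\in H^m(0,L)\big\},\qquad
\A_m(u,v)=\big(v,\,-(-1)^mS^{(m)}\big).
\]
The two systems take the form $\dot U=\A_mU$. The next proposition is standard
(see~\cite{CLL}), and we include its proof for completeness.

\begin{pro}\label{gen}
For $m=1,2$, the operator $\A_m$ generates a $C_0$-semigroup of contractions on
$\Hs_m$, and $i\R\subset\rho(\A_m)$.
\end{pro}

\begin{proof}
For $U=(u,v)\in\Dom(\A_m)$, integration by parts gives
\begin{equation}\label{diss}
\re\langle\A_mU,U\rangle=-\int_\alpha^\beta D|v^{(m)}|^2\,\ud x .
\end{equation}
By the Lumer--Phillips theorem it suffices to show that every $z$ with
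$\re z\ge0$ lies in $\rho(\A_m)$. The equation $(z-\A_m)(u,v)=(f,g)$ says that
$v=zu-f$ and that, for all $\varphi\in H^m_0(0,L)$,
\[
\int_0^L(k+zD)u^{(m)}\overline{\varphi}^{(m)}\,\ud x
+z^2\int_0^Lu\overline\varphi\,\ud x
=\int_0^L\big(Df^{(m)}\overline{\varphi}^{(m)}+(g+zf)\overline\varphi\big)\,\ud x .
\]
The first form on the left is coercive on $H_0^m(0,L)$ and the second is compact.
By the Lax--Milgram lemma and the Fredholm alternative, $0\in\rho(\A_m)$ and we
need only exclude eigenvalues $z\ne0$. If $\A_mU=zU$, then~\eqref{diss} gives
$zu^{(m)}=v^{(m)}=0$ on $(\alpha,\beta)$. On $(0,L)$ we have
\[
u^{(m)}=(k+zD)^{-1}S,\qquad S^{(m)}=-(-1)^mz^2u .
\]
So $S$, and then $u$, vanish on $(\alpha,\beta)$. By uniqueness for this linear
differential system with bounded coefficients, they vanish everywhere. Thus
$U=0$.
\end{proof}

\begin{thm}\label{thmT}
Assume that $q$ is a step function outside $(\alpha,\beta)$. Then
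\begin{equation}\label{resT}
\|(i\lambda-\A_2)^{-1}\|\lesssim(1+|\lambda|)^{-1/4},\qquad\lambda\in\R,
\end{equation}
and there are $C,\mu>0$ such that $\|\e^{t\A_2}\|\le C\e^{-\mu t}$ for all
$t\ge0$.
\end{thm}

By the Gearhart--Pr\"uss--Huang theorem it is enough to prove~\eqref{resT}. The
resolvent is continuous on $i\R$, and complex conjugation exchanges $\lambda$ and
$-\lambda$, so only large positive $\lambda$ matter. For $m=1$ or $2$, let
$F=(f,g)\in\Hs_m$ and $U=(u,v)=(i\lambda-\A_m)^{-1}F$, that is,
\begin{equation}\label{res}
i\lambda u-v=f,\qquad i\lambda v+(-1)^mS^{(m)}=g .
\end{equation}
Both $v$ and $S$ belong to $H^m(0,L)\subset C^{m-1}([0,L])$. Set
\[
h=\lambda^{-1/(2m)},\qquad
\varepsilon=\big(\|F\|\,\|U\|\big)^{1/2}+\lambda^{-1/2}\|F\|,
\]
and take $\lambda$ so large that $h\le\min(1,\beta-\alpha)$. We need one lemma
for the patch and one for the elastic part.

\begin{lem}\label{patch}
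For $m=1,2$ we have
$\|u^{(m)}\|_{L^2(\alpha,\beta)}\lesssim\lambda^{-1/2}\varepsilon$ and, for
$x\in[\alpha,\beta]$ and $0\le j<m$,
\[
|S^{(j)}(x)|\lesssim h^{-j-1/2}\,\varepsilon,\qquad
|v^{(j)}(x)|\lesssim h^{m-j-1/2}\,\varepsilon .
\]
\end{lem}

\begin{proof}
By~\eqref{diss},
$c_0\|v^{(m)}\|^2_{L^2(\alpha,\beta)}\le\re\langle F,U\rangle\le\varepsilon^2$.
Since $i\lambda u^{(m)}=v^{(m)}+f^{(m)}$ and $\|F\|\le\lambda^{1/2}\varepsilon$,
the bound on $u^{(m)}$ follows. Hence
$\|S\|_{L^2(\alpha,\beta)}\lesssim\varepsilon$.

Choose a closed interval $K\subset[\alpha,\beta]$ of length $h$ containing $x$.
Sobolev's inequality on $[0,1]$, rescaled to $K$, states that for
$y\in H^{2m}(K)$
\begin{equation}\label{sob}
h^{n+1/2}|y^{(n)}(x)|\lesssim\|y\|_{L^2(K)}+h^{2m}\|y^{(2m)}\|_{L^2(K)},
\qquad 0\le n<2m .
\end{equation}
Let $G$ be obtained by integrating $g$ from $x$, $m$ times. Then $G^{(j)}(x)=0$
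for $j<m$, and $\|G\|_{L^2(K)}\le h^m\|g\|_{L^2(K)}\le\varepsilon$. Take
$y=G-(-1)^mS$. By~\eqref{res}, $y^{(m)}=ih^{-2m}v$. So $y\in H^{2m}(K)$, and the
right side of~\eqref{sob} equals
$\|y\|_{L^2(K)}+\|v^{(m)}\|_{L^2(K)}\lesssim\varepsilon$. The cases $n=j$ and
$n=m+j$ are the two pointwise bounds.
\end{proof}

\begin{lem}\label{cone}
Let $\beta<L$ and let $q$ be a positive step function on $(\beta,L)$. Let
$P:[\beta,L]\to\C^4$ be absolutely continuous, with
\begin{equation}\label{sys}
P'=\omega BP+r,\qquad P_1(L)=0,\qquad
B=\begin{pmatrix}0&1&0&0\\0&0&1/q&0\\0&0&0&1\\1&0&0&0\end{pmatrix}.
\end{equation}
There is $\omega_0>0$, depending only on $\beta$, $L$ and $q$, such that for
$\omega\ge\omega_0$
\[
\sup_{[\beta,L]}|P|\lesssim
|P_1(\beta)|+|P_2(\beta)|+|P_4(\beta)|+\|r\|_{L^1(\beta,L)} .
\]
\end{lem}

\begin{proof}
Let $\beta=x_0<\dots<x_N=L$ cut $[\beta,L]$ into pieces on which $q$ is constant.
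Put $c=(\sup q)^{-1/4}\min_j(x_{j+1}-x_j)$ and
\[
\delta=|P_1(\beta)|+|P_2(\beta)|+|P_4(\beta)|+\|r\|_{L^1(\beta,L)}
+\e^{-c\omega}\sup|P| .
\]
It suffices to prove $\sup|P|\lesssim\delta$, because the last term of $\delta$
can then be absorbed for large $\omega$.

\emph{One piece.} On $[x_j,x_{j+1}]$ the matrix $B$ has the simple eigenvalues
$\pm\kappa$ and $\pm i\kappa$, where $\kappa=q^{-1/4}$. The eigenvalue $\kappa$
has the right and left eigenvectors
\[
\xi_j=(1,\kappa,\kappa^{-2},\kappa^{-1})^{T},\qquad
\theta_j=\tfrac14(1,\kappa^{-1},\kappa^{2},\kappa),\qquad \theta_j\xi_j=1,
\]
all of whose entries are positive. Write $P=\eta\,\xi_j+R$, with $\eta=\theta_jP$
and $R\in\ker\theta_j$. Then
\[
\eta'=\omega\kappa\eta+\theta_jr,\qquad
R'=\omega BR+\big(r-(\theta_jr)\xi_j\big).
\]
The space $\ker\theta_j$ is spanned by the eigenvectors for $-\kappa$ and
$\pm i\kappa$, so $\e^{\tau B}$ is bounded on it uniformly in $\tau\ge0$. Apply
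Duhamel's formula to $R$ from the left end and to $\eta$ from the right end. For
$x\in[x_j,x_{j+1}]$ this gives
\begin{equation}\label{duh}
|R(x)|\lesssim|P(x_j)|+\delta,\qquad
|\eta(x)|\lesssim\e^{-\omega\kappa(x_{j+1}-x)}|P(x_{j+1})|+\delta .
\end{equation}
In particular,
\begin{equation}\label{left}
\theta_jP(x_j)=O(\delta),\qquad 0\le j<N .
\end{equation}

\emph{Induction over the interfaces.} Put $\xi_{-1}=(0,0,1,0)^T$. We claim that
for $0\le j\le N$
\begin{equation}\label{ind}
P(x_j)=z_j\,\xi_{j-1}+O(\delta)\qquad\text{for some }z_j\in\C .
\end{equation}
For $j=0$ this holds with $z_0=P_3(\beta)$, by the definition of $\delta$.
Suppose that it holds for some $j<N$. By~\eqref{left},
$z_j\,\theta_j\xi_{j-1}=O(\delta)$. The number $\theta_j\xi_{j-1}$ is independent
of $\omega$, and it is positive, since $\theta_j$ has positive entries and
$\xi_{j-1}\ne0$ has nonnegative entries. Hence $z_j=O(\delta)$, and so
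$P(x_j)=O(\delta)$. Now~\eqref{duh} gives $R(x_{j+1})=O(\delta)$, which
is~\eqref{ind} for $j+1$.

At the last point, $P_1(L)=0$ and the first entry of $\xi_{N-1}$ is $1$, so
$z_N=O(\delta)$ too. Thus $P(x_j)=O(\delta)$ for all $j$, and~\eqref{duh} gives
$P=O(\delta)$ on every piece.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmT}]
Here $m=2$ and $h=\lambda^{-1/4}$. Suppose that $\beta<L$, and put
\[
\omega=\lambda^{1/2}=h^{-2},\qquad
P=\big(v,\ v'/\omega,\ iS,\ iS'/\omega\big)^T\in H^1(0,L)^4 .
\]
On $(\beta,L)$ we have $S=qu''$, so~\eqref{res} gives
\[
v''=\omega^2q^{-1}\,iS-f'',\qquad iS''=\omega^2v+ig .
\]
Since $v(L)=0$, this is~\eqref{sys} with $r=\omega^{-1}(0,-f'',0,ig)^T$. By
Lemma~\ref{patch},
\[
|P_1(\beta)|\lesssim h^{3/2}\varepsilon,\qquad
|P_2(\beta)|\lesssim h^{5/2}\varepsilon,\qquad
|P_4(\beta)|\lesssim h^{1/2}\varepsilon .
\]
Lemma~\ref{cone} therefore yields
\[
|v|+|qu''|=|P_1|+|P_3|\lesssim h^{1/2}\varepsilon+h^2\|F\|
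\qquad\text{on }(\beta,L).
\]
If $\alpha>0$, the reflection $x\mapsto L-x$, which preserves our assumptions,
gives the same bound on $(0,\alpha)$. On $(\alpha,\beta)$ the $L^2$ norms of $v$
and $u''$ are $O(h^{3/2}\varepsilon)$ by Lemma~\ref{patch}. Altogether,
\[
\|U\|\lesssim h^{1/2}\varepsilon+h^2\|F\|
\lesssim\big(h\|F\|\,\|U\|\big)^{1/2}+h^2\|F\| .
\]
Young's inequality gives $\|U\|\lesssim h\|F\|=\lambda^{-1/4}\|F\|$, which
proves~\eqref{resT}.
\end{proof}

\section{Longitudinal motion}\label{secL}

Now $m=1$ and $S=pu'+D_av'$. By Proposition~\ref{gen}, $\A_1$ generates a
contraction semigroup on $\Hs_1$ and $i\R\subset\rho(\A_1)$. We keep the notation
$U$, $F$, $\varepsilon$ of Section~\ref{secT}. Since $h=\lambda^{-1/2}$,
Lemma~\ref{patch} says that for large $\lambda$
\begin{equation}\label{tr1}
\|u'\|_{L^2(\alpha,\beta)}\lesssim\lambda^{-1/2}\varepsilon,\qquad
\sup_{[\alpha,\beta]}|S|\lesssim\lambda^{1/4}\varepsilon,\qquad
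\sup_{[\alpha,\beta]}|v|\lesssim\lambda^{-1/4}\varepsilon .
\end{equation}
The bound on $S$ determines the decay rate, and the bound on $v$ shows that this
rate is optimal.

\begin{thm}\label{thmL}
Assume that $p$ is a step function outside $(\alpha,\beta)$. Then there is $M>0$
such that
\[
\|\e^{t\A_1}U^0\|\le\frac{M}{(1+t)^2}\,\|U^0\|_{\Dom(\A_1)}
\qquad\text{for all }U^0\in\Dom(\A_1)\text{ and }t\ge0 .
\]
\end{thm}

\begin{proof}
By the Borichev--Tomilov theorem and complex conjugation, it suffices to show
that $\|U\|\lesssim\lambda^{1/2}\|F\|$ for large positive $\lambda$. On an
undamped interval where $p$ is constant, \eqref{res} gives $S'=i\lambda v-g$ and
$v'=i\lambda S/p-f'$. So $Z_\pm=S\pm\sqrt p\,v$ satisfy
\[
Z_\pm'=\pm\frac{i\lambda}{\sqrt p}\,Z_\pm-\big(g\pm\sqrt p\,f'\big),
\]
and $|Z_\pm|$ varies by $O(\|F\|)$ over that interval. There are finitely many
such intervals, and $v$ and $S$ are continuous on $[0,L]$. Moving outwards from
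$[\alpha,\beta]$, where~\eqref{tr1} holds, we obtain
\[
\sup_{[0,L]}\big(|v|+|S|\big)\lesssim\lambda^{1/4}\varepsilon+\|F\| .
\]
Outside $(\alpha,\beta)$ we have $u'=S/p$, and inside it $u'$ is controlled
by~\eqref{tr1}. Hence
\[
\|U\|\lesssim\lambda^{1/4}\varepsilon+\|F\|
\lesssim\big(\lambda^{1/2}\|F\|\,\|U\|\big)^{1/2}+\|F\|,
\]
and Young's inequality finishes the proof.
\end{proof}

\begin{thm}\label{thmO}
Assume that $p$ is a step function outside $(\alpha,\beta)$ and that
$(\alpha,\beta)\ne(0,L)$. Then
\[
\limsup_{\lambda\to+\infty}\lambda^{-1/2}\|(i\lambda-\A_1)^{-1}\|>0
\qquad\text{and}\qquad
\limsup_{t\to+\infty}t^2\,\|\e^{t\A_1}\A_1^{-1}\|>0 .
\]
In particular the semigroup is not exponentially stable, and the rate in
Theorem~\ref{thmL} cannot be replaced by $o(t^{-2})$.
\end{thm}

\begin{proof}
After a reflection we may assume that $\beta<L$. Let $\lambda\to+\infty$ through
the values for which the Dirichlet problem
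\[
-(p\phi')'=\lambda^2\phi\quad\text{in }(\beta,L),\qquad\phi(\beta)=\phi(L)=0
\]
has a real solution with $\|\phi\|_{L^2(\beta,L)}=1$. On a fixed interval to the
right of $\beta$, $p$ equals a constant $p_0$, and there
$\phi(x)=c_\lambda\sin\big(\lambda(x-\beta)/\sqrt{p_0}\big)$. The normalization
forces $|c_\lambda|\lesssim1$ for large $\lambda$, so
$|(p\phi')(\beta)|\lesssim\lambda$.

Extend $\phi$ by zero and take $F=(0,\phi)$ in~\eqref{res}. Then $\|F\|=1$,
$v=i\lambda u$, and $-\lambda^2u-(pu')'=\phi$ on $(\beta,L)$. Two integrations by
parts, followed by~\eqref{tr1}, give
\[
1=\int_\beta^L\big(-\lambda^2u-(pu')'\big)\phi\,\ud x
=-u(\beta)\,(p\phi')(\beta)\lesssim|v(\beta)|
\lesssim\lambda^{-1/4}\big(\|U\|^{1/2}+\lambda^{-1/2}\big).
\]
Thus $\lambda^{1/2}\lesssim\|U\|$ for large $\lambda$ in our sequence, which is
the first assertion.

The derivative of $s\mapsto\e^{-i\lambda s}\e^{s\A_1}U$ is
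$-\e^{-i\lambda s}\e^{s\A_1}F$, whose norm is at most $1$. At the time
$t=\|U\|/2$ we therefore have $\|\e^{t\A_1}U\|\ge t$. Since
$\lambda\lesssim t^2$, these times tend to infinity and
$\|\A_1U\|=\|i\lambda U-F\|\le2\lambda t+1\lesssim t^3$. Hence
$t\lesssim t^3\|\e^{t\A_1}\A_1^{-1}\|$, which is the second assertion.
\end{proof}

\end{document}
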